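\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tx}{\tilde x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hub}{\operatorname{Hub}}

\title{The Round--Bit Tradeoff of Collaborative Learning\\ with Distributed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several parties hold different features of the same records and want to train a linear predictor in few rounds of communication. We determine how many bits this takes. Suppose that the features and the comparator have bounded norm, and that the loss is convex and Lipschitz with a $\nu$-H\"older derivative. For every fixed number of rounds $r$, excess risk $\eps$ costs $\widetilde\Theta(\eps^{-p})$ bits, where
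\[
p=\frac{4}{(1+\nu)\bigl(1-(\nu/(2+\nu))^r\bigr)}.
\]
The upper bound is independent of the numbers of records and features, and the lower bound holds for arbitrary randomized protocols. For smooth losses the exponents are $3,\ 9/4,\ 27/13,\dots$. No number of rounds improves on $\eps^{-2}$ bits, and $(1+o(1))\log_3\ln(1/\eps)$ rounds are necessary and sufficient to reach that cost up to logarithmic factors. For support vector machines the exponent is $4$ for every fixed number of rounds.
\end{abstract}

\section{Introduction}

Organizations often hold different attributes of the same people. Training a joint model on such data is called feature-partitioned, or vertical, federated learning. Each party's gradient depends on the predictions of all the others, so stochastic gradient descent needs an exchange of messages at every step.

Liu et al.~\cite{fedbcd} asked whether many local updates could be made between exchanges. Their algorithm, FedBCD, freezes the contributions of the other parties and performs $T$ iterations in $O(\sqrt T)$ rounds. Their result leads to a basic question: how far can local computation reduce the number of rounds? The answer must take bandwidth into account, because one round suffices if the parties exchange all their data. What we want is the least number of bits for each number of rounds.

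In this paper, we determine this tradeoff for convex losses of a linear predictor. We give an algorithm, \emph{Federated Multilevel Sketching (FedMLS)}, and a lower bound that places no restriction on messages or local computation. Table~\ref{tab} shows the two most important cases. For smooth losses, FedMLS needs only $O(\log\log(1/\eps))$ rounds at essentially the total bandwidth of stochastic gradient descent. Accelerated mini-batch methods use order $\eps^{-1/2}$ rounds at that bandwidth. For the hinge loss, any constant number of rounds forces the bandwidth to be squared.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Rounds & $1$ & $2$ & $3$ & fixed $r$ & unlimited\\
\midrule
Smooth losses & $\eps^{-3}$ & $\eps^{-9/4}$ & $\eps^{-27/13}$ & $\eps^{-2/(1-3^{-r})}$ & $\eps^{-2}$\\
Lipschitz losses & $\eps^{-4}$ & $\eps^{-4}$ & $\eps^{-4}$ & $\eps^{-4}$ & $\eps^{-2}$\\
\bottomrule
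\end{tabular}
\caption{Bits necessary and sufficient for excess risk $\eps$, up to logarithmic factors. The bounded-round lower bounds already hold for Huber regression (first row) and for support vector machines (second row).}
\label{tab}
\end{table}

The algorithm rests on one observation. After a single exchange of short codes, each party can estimate its own share of the gradient \emph{without bias, at a model chosen later}. Stale information is then no longer an obstacle. The lower bound hides a composition of random two-layer networks of increasing width in the minimizer of a convex risk. The parties hold alternate networks, and each round lets them evaluate only one more.

\section{Related Work}

FedBCD has been extended to heterogeneous parties~\cite{flex} and cached statistics~\cite{celu}. Other work uses compression with error feedback~\cite{ef} or saddle-point reformulations~\cite{saddle}; see the survey~\cite{survey}. These papers analyze particular algorithms.

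Chen, Luo and Zhang~\cite{clz} proved round lower bounds for feature-partitioned optimization, including $\Omega(\eps^{-1/2})$ for smooth convex objectives. Their algorithms must obey a linear-span condition, and they normalize the smoothness of the objective rather than the norm of each record. For arbitrary protocols, Hadar et al.~\cite{hlps} found the bit cost of estimating a correlation, where interaction does not help. Chen and Zhang~\cite{cz} found the total bit cost of feature-distributed sparse linear regression, and attain it in logarithmically many rounds. Auddy, Cai and Chakraborty~\cite{acc} separate parallel from sequential protocols for vertical linear regression under differential privacy. For sample-partitioned data, Arjevani and Shamir~\cite{as} prove structural multi-round bounds and an unrestricted one-round bound, and Dagan and Feldman~\cite{df} prove that interaction can be necessary. We know of no earlier tight tradeoff between rounds and bits for the problem studied here.

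We use several known tools. The algorithm uses random projection of generalized linear models~\cite{jl}, sign sketches~\cite{charikar}, multilevel Monte Carlo~\cite{giles} and SVRG~\cite{svrg}. SVRG was used to save rounds on sample-partitioned data in~\cite{dsvrg}. Doubly exponential schedules also occur in batched bandits~\cite{batch}. The lower bound follows the outline of round elimination for pointer chasing~\cite{nw}. We carry it out for continuous states, using random Fourier features~\cite{rr} and Talagrand's transportation inequality~\cite{tal}.

\section{Problem Definition}

There are $K\ge2$ parties and $N$ records. Record $i$ has features $x_i=(x_i^1,\dots,x_i^K)$ and a label $y_i\in\mathcal Y$. Party $k$ holds the vectors $x_i^k\in\R^{d_k}$, and party $K$ also holds the labels. For $\Theta=(\theta_1,\dots,\theta_K)$ and a publicly known loss $f$, let
\[
\mL(\Theta)=\frac1N\sum_{i=1}^N f\Bigl(\sum_{k=1}^K\ip{x_i^k}{\theta_k},\,y_i\Bigr),
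\qquad
\mL^\star=\min_{\|\Theta\|\le1}\mL(\Theta).
\]
This is the linear model of~\cite{fedbcd}, with a norm bound on the comparator in place of a regularizer. Fix $\nu\in[0,1]$ and a target accuracy $\eps$.

\medskip
\noindent\textbf{A1: Bounded features.} $\|x_i\|\le1$ for all $i$.

\noindent\textbf{A2: Convex loss with H\"older derivative.} Each $f(\cdot,y)$ is convex and has a choice of subgradient $f'$ with
\[
|f'(a,y)|\le1,\qquad |f'(a,y)-f'(b,y)|\le2|a-b|^\nu\quad(a\ne b).
\]
The label set satisfies $|\mathcal Y|\le\eps^{-2}$.

\medskip
The case $\nu=0$ allows every convex $1$-Lipschitz loss. It includes the \emph{hinge loss} $(\frac14-yz)_+$ with $y=\pm1$, which is a rescaling of the usual support vector machine of radius $4$. The case $\nu=1$ includes logistic regression. It also includes \emph{Huber regression}, $f(z,y)=\Hub(z-y)$ with $|y|\le2$, where $\Hub(u)=u^2/2$ for $|u|\le1$ and $\Hub(u)=|u|-1/2$ otherwise. Here the labels may be rounded to multiples of $\eps$, which changes $\mL$ by at most $\eps$.

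\paragraph{Protocols.} In each \emph{round}, all parties simultaneously broadcast a self-delimiting bit string. It may depend in any way on the sender's data, on earlier rounds, and on public and private randomness. The \emph{cost} is the largest possible total number of bits. At the end, party $k$ outputs $\theta_k$, whose norm is not restricted. The protocol has \emph{accuracy $\eps$} if, on every data set satisfying A1, we have $\mL(\Theta)\le\mL^\star+\eps$ with probability at least $2/3$.

\paragraph{Notation.} Put
\[
\ell=\ln(1/\eps),\qquad q=\frac{\nu}{2+\nu},\qquad p=p(\nu,r)=\frac4{(1+\nu)(1-q^r)}\in[2,4].
\]
We regard $K$ as fixed. The letter $C$ denotes constants depending only on $K$, and $\tO$ hides factors $\ell^C$. We always assume that $\eps$ is below a sufficiently small constant.

\section{The FedSGD and FedBCD Approaches}

In FedSGD~\cite{fedbcd}, the parties send $\ip{x_i^k}{\theta_k}$ for each record of a mini-batch, and party $K$ returns the derivative of the loss. With batch size one and scalars rounded to $O(\ell)$ bits, the standard analysis gives accuracy $\eps$ with $O(\eps^{-2})$ rounds and $\tO(\eps^{-2})$ bits. For smooth losses, acceleration and mini-batching~\cite{lan} reduce the rounds to $O(\eps^{-1/2})$, while $O(\eps^{-2})$ scalars are sent.

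FedBCD reuses each set of scalars for many local steps. It reaches squared gradient norm $\eps$ with $O(\eps^{-1})$ rounds and $O(\eps^{-2})$ scalars, without assuming convexity~\cite[Theorem~2]{fedbcd}. In both methods a message describes the records at one particular model, so it loses its value when the model moves. FedMLS instead sends descriptions that do not depend on the model.

\section{The Proposed FedMLS Algorithm}

Let $1\le r\le\ell$. The algorithm has $r$ stages, and stage $t$ reaches accuracy $O(\eps_t)$ in dimension $\tO(j_t)$. The schedule is
\begin{equation}\label{eq:sched}
B=\eps^{-p},\qquad j_0=1,\qquad j_t=B^{(1-q^t)/2}\ \ (1\le t\le r),\qquad \eps_t=j_t^{-(1+\nu)/2}.
\end{equation}
The sequence $j_t$ is nondecreasing, $\eps_0=1$, $\eps_r=\eps$, and
\begin{equation}\label{eq:budget}
j_t^{2+\nu}/j_{t-1}^{\nu}=B,\qquad j_t^2\le B\qquad(1\le t\le r).
\end{equation}

\paragraph{Projection.} Let $D_t=\lceil\ell^4j_t\rceil$. Party $k$ privately draws matrices $S_t^k\in\R^{D_t\times d_k}$ with independent $N(0,1/D_t)$ entries. It defines a vector $\tx_i^k$ with $r$ blocks. Block $t$ is zero if $\|S_t^kx_i^k\|>2$. Otherwise it is $S_t^kx_i^k$, with entries rounded toward zero to multiples of $\eps^4$. Put $\tx_i=\sum_k\tx_i^k$ and $G=2K\sqrt r$, so that $\|\tx_i\|\le G$. Define
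\[
F_i(w)=f(\ip{\tx_i}{w},y_i),\qquad \nabla F_i(w)=f'(\ip{\tx_i}{w},y_i)\,\tx_i,
\]
and let $F$ and $\nabla F$ be their averages over $i$. Let $W_t$ be the ball of radius $2$ in the space of the first $t$ blocks. In stage $t$, all feature vectors and gradients are truncated to that space. A vector $w$ with blocks $w_{[t]}$ represents the model $\Theta(w)$ given by $\theta_k=\sum_t(S_t^k)^\top w_{[t]}$.

\paragraph{Multilevel codes.} A vector $v$ with $\|v\|\le G$ has the following one-bit code. Take a public standard Gaussian vector $s$ and a private random sign $\chi$ with mean $\|v\|/G$, and send $b=\chi\operatorname{sign}\ip sv$. The decoded vector $\hat v=G\sqrt{\pi/2}\,b\,s$ satisfies
\begin{equation}\label{eq:code}
\E\hat v=v,\qquad \E\ip{\hat v}{w}^2=\tfrac\pi2G^2\|w\|^2\quad\text{for every fixed }w.
\end{equation}

Fix a stage $t\ge2$ and put $J=\lceil\log_2j_{t-1}\rceil$. For $1\le l<J$, the \emph{level-$l$ code} of record $i$ consists of $2^l$ independent one-bit codes of the first $t-1$ blocks of each $\tx_i^k$. The level-$J$ code lists these blocks exactly. Given $w\in W_{t-1}$, averaging the decoded vectors and summing over $k$ gives an estimate $\hat z_{i,l}$ of $\ip{\tx_i}{w}$, which is exact for $l=J$. Put $e_{i,l}=f'(\hat z_{i,l},y_i)$ and $e_{i,0}=0$.

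For each $1\le l\le J$, let $\mathcal S_{t,l}$ be a public list of $N_{t,l}=\lceil\ell^8\,2^{-l\nu}\eps_t^{-2}\rceil$ independent uniform indices. Every entry of every list is coded with fresh randomness. From the codes, the labels and its own features, party $k$ can compute
\begin{equation}\label{eq:ml}
\hat g_t^k(w)=\sum_{l=1}^J\frac1{N_{t,l}}\sum_{i\in\mathcal S_{t,l}}(e_{i,l}-e_{i,l-1})\,\tx_i^k .
\end{equation}

\paragraph{Local updates.} Put
\[
\beta=\frac{2\nu}{1+\nu},\qquad \eta_t=\ell^{-3}\eps_t\,\eps_{t-1}^{-\beta},\qquad Q_t=\Bigl\lceil\frac{\ell^2}{\eta_t\eps_t}\Bigr\rceil .
\]
Let $\mathcal I_t=(i_0,\dots,i_{Q_t-1})$ be another public list of independent uniform indices. Set $w^0=0$. Stage $t$ starts at $w_0=w^{t-1}$ and iterates
\begin{equation}\label{eq:local}
w_{s+1}=\operatorname{Proj}_{W_t}(w_s-\eta_tv_s),\qquad
v_s=\begin{cases}\nabla F_{i_s}(w_s),&t=1,\\ \nabla F_{i_s}(w_s)-\nabla F_{i_s}(w^{t-1})+\hat g_t,&t\ge2.\end{cases}
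\end{equation}
Its result $w^t$ is the average of $w_1,\dots,w_{Q_t}$. The vector $\hat g_t$ is defined in Algorithm~1.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: FedMLS}

\smallskip
\textbf{Round 1.} For all stages $t$ at once, broadcast:
\begin{itemize}
\item the label and the first $t$ blocks of every $\tx_i^k$, for each $i\in\mathcal I_t$;
\item if $t\ge2$, the label and the codes of levels $l$ and $l-1$, for each $l$ and each $i\in\mathcal S_{t,l}$ (the level-$0$ code is empty).
\end{itemize}
Every party then computes $w^1$ by \eqref{eq:local}.

\smallskip
\textbf{Round $t=2,\dots,r$.} Party $k$ broadcasts $\hat g_t^k(w^{t-1})$, rounded to multiples of $\eps^4$. Let $\hat g_t$ be the sum of these messages. Every party computes $w^t$ by \eqref{eq:local}.

\smallskip
\textbf{Output.} Party $k$ outputs its block of $\Theta(w^r)$.
\end{minipage}}
\end{center}

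\section{Security Analysis}

Liu et al.\ call a protocol secure for a party if infinitely many feature sets would produce the same messages. They prove this for FedBCD by a rotation argument, and the same idea applies here.

\begin{theorem}\label{th:sec}
Let $U$ be an orthogonal $d_k\times d_k$ matrix. Replacing every $x_i^k$ by $Ux_i^k$ does not change the joint distribution of what the other parties see in FedMLS.
\end{theorem}

If $d_k\ge2$ and the features are not all zero, this gives infinitely many indistinguishable feature sets. The guarantee is weak. FedMLS discloses the labels of the sampled records and approximate inner products between them, and we claim neither cryptographic security nor differential privacy. Our lower bounds assume no privacy, so they also apply to secure protocols.

\section{Convergence Analysis}

All proofs of the theorems are in the Supplementary Materials.

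\begin{theorem}\label{th:up}
Assume A1 and A2, and let $1\le r\le\ell$. FedMLS uses $r$ rounds and at most $\eps^{-p(\nu,r)}\ell^{C}$ bits. With probability at least $2/3$, its output satisfies $\mL(\Theta)\le\mL^\star+6\eps$.
\end{theorem}

\begin{remark}
Stage $t$ works in dimension about $j_t$. Starting from accuracy $\eps_{t-1}$ reduces the gradient variance to about $j_{t-1}^{-\nu}$, so the stage needs about $j_{t-1}^{-\nu}\eps_t^{-2}$ records. The product of the dimension and the number of records is $j_t^{2+\nu}/j_{t-1}^\nu$. The schedule makes these costs equal across stages.
\end{remark}

\begin{remark}
FedMLS runs in polynomial time and reads only $\tO(\eps^{-2})$ independently sampled records. The proof is unchanged if the average over $i$ is an expectation over a population. The guarantee therefore also holds for population risk, although the output may have large norm.
\end{remark}

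\section{Lower Bounds}

The exponent of Theorem~\ref{th:up} cannot be improved.

\begin{theorem}\label{th:low}
Let $\nu\in[0,1]$ and $1\le r\le\ell^{1/3}$. There is a loss satisfying A2 for which every $r$-round protocol of accuracy $\eps$ costs at least
\[
\eps^{-p(\nu,r)}\,\ell^{-Cr^2}
\]
bits, for some $N,d_1,\dots,d_K$. The bound for $\nu=1$ holds for Huber regression, and the bound for $\nu=0$ holds for the hinge loss. These statements remain true if the labels are public and only two parties have nonzero features.
\end{theorem}

The next bound covers any number of rounds. We deduce it from an inequality of Hadar et al.~\cite{hlps}. Note that the Huber loss satisfies A2 for every $\nu$.

\begin{theorem}\label{th:all}
For Huber regression with labels $\pm\frac12$, every protocol of accuracy $\eps$ costs $\Omega(\eps^{-2})$ bits, for some $N,d_1,\dots,d_K$.
\end{theorem}

\begin{corollary}
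For fixed $\nu$ and $r$, the worst-case cost of accuracy $\eps$ in $r$ rounds is $\widetilde\Theta(\eps^{-p(\nu,r)})$. For $\nu=1$ and any sufficiently large constant $C_0$, the least number of rounds that allows cost $\eps^{-2}\ell^{C_0}$ is $\log_3\ell+O(\ln\ln\ell)$.
\end{corollary}

\begin{proof}
The first claim combines Theorem~\ref{th:up}, applied with $\eps/6$, and Theorem~\ref{th:low}. Let $\nu=1$. For $r=\lceil\log_3\ell\rceil$ we have $p\le2+4/\ell$, so $\eps^{-p}\le e^4\eps^{-2}$. If a smaller $r$ suffices, then $p-2\ge2\cdot3^{-r}$ and Theorem~\ref{th:low} give $2\ell\,3^{-r}\le(Cr^2+C_0)\ln\ell$. Hence $3^r=\Omega(\ell/\ln^3\ell)$.
\end{proof}

\begin{remark}
For the hinge loss, Theorem~\ref{th:low} gives $\eps^{-4+o(1)}$ bits for all $r\le\ell^{1/3}$. The hard data matrix has $\eps^{-2+o(1)}$ rows and columns. In this range, no protocol does substantially better than sending the whole matrix.
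\end{remark}

\begin{remark}
For linear models, an exchange in~\cite{fedbcd} consists of messages to party $K$ followed by its replies. One such exchange simulates one of our rounds, at a factor $K$ in cost. For $K\ge3$ the converse holds on our hard instances, because party $K$ can be given no private input. The exponents are then the same in both models. For $K=2$, an exchange is at most two of our rounds.
\end{remark}

\section{Conclusions and Future Work}

We have determined the communication exponent of convex linear prediction with distributed features, for every fixed number of rounds and every smoothness level $\nu\in[0,1]$. For smooth losses, local computation reduces the rounds to a doubly logarithmic number at essentially no cost in bandwidth, and it cannot do better.

Our lower bounds concern the worst loss in each class, together with the Huber and hinge losses. Particular losses, such as the logistic loss, may be easier. We have not treated nonconvex models, growing $K$, or the exact tradeoff for $\nu<1$ with polynomially many rounds.

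\begin{thebibliography}{99}\small
\bibitem{fedbcd} Y. Liu, Y. Kang, X. Zhang, L. Li, Y. Cheng, T. Chen, M. Hong, Q. Yang. A communication-efficient collaborative learning framework for distributed features. arXiv:1912.11187, 2019.
\bibitem{flex} T. Castiglia, S. Wang, S. Patterson. Flexible vertical federated learning with heterogeneous parties. arXiv:2208.12672, 2022.
\bibitem{celu} F. Fu et al. Towards communication-efficient vertical federated learning training via cache-enabled local updates. arXiv:2207.14628, 2022.
\bibitem{ef} P. Valdeira, J. Xavier, C. Soares, Y. Chi. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.
\bibitem{saddle} A. Beznosikov et al. Exploring new frontiers in vertical federated learning: the role of saddle point reformulation. arXiv:2602.15996, 2026.
\bibitem{survey} Y. Liu et al. Vertical federated learning: concepts, advances and challenges. arXiv:2211.12814, 2022.
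\bibitem{clz} Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599, 2016.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019; arXiv:1901.09100.
\bibitem{cz} Z. Chen, W. Zhang. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.
\bibitem{acc} A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.
\bibitem{df} Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
\bibitem{jl} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014, 2022.
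\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 2008.
\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.
\bibitem{dsvrg} J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. \emph{JMLR} 18, 2017.
\bibitem{batch} V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. \emph{Annals of Statistics} 44, 2016.
\bibitem{nw} N. Nisan, A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Computing} 22, 1993.
\bibitem{rr} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
\bibitem{tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{GAFA} 6, 1996.
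\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming} 133, 2012.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\newpage
\noindent\textbf{\large Supplementary Materials}
\appendix

\section{Proof of Theorem \ref{th:sec}}

Party $k$'s messages depend on its features only through the vectors $S_t^kx_i^k$. The matrices $S_t^k$ are private, and $(S_t^kU)_t$ has the same distribution as $(S_t^k)_t$. \qed

\section{Proof of Theorem \ref{th:up}}

By A2,
\begin{equation}\label{eq:smooth}
f(a,y)\le f(b,y)+f'(b,y)(a-b)+2|a-b|^{1+\nu}.
\end{equation}
We treat the projection, the gradient estimate and the local updates in turn.

\begin{lemma}[Projection]\label{le:proj}
With probability $1-o(1)$ over the matrices $S_t^k$:
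\begin{itemize}
\item[(a)] $|F(w)-\mL(\Theta(w))|\le\eps$ for all $w\in W_r$;
\item[(b)] each $W_t$ contains a point $u_t$ with $F(u_t)\le\mL^\star+2\eps_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $S_t=[S_t^1,\dots,S_t^K]$, so that $\ip{x_i}{\Theta(w)}=\sum_t\ip{S_tx_i}{w_{[t]}}$. The difference in (a) is at most
\[
\frac2N\sum_{i,k,t}\|(\tx_i^k)_{[t]}-S_t^kx_i^k\|.
\]
Gaussian concentration gives $\Pr(\|S_t^kx_i^k\|>2)\le e^{-D_t/2}$. By Cauchy--Schwarz, the display has expectation at most $2Kr(\sqrt{D_r}\,\eps^4+e^{-\ell^4/4})=o(\eps)$. Markov's inequality proves (a).

For (b), let $\Theta^\star$ attain $\mL^\star$. If $\Theta^\star=0$, take $u_t=0$. Otherwise let $u_t$ be supported on block $t$, where it equals
\[
u=\frac{\|\Theta^\star\|^2}{\|S_t\Theta^\star\|^2}\,S_t\Theta^\star .
\]
We have $\|u\|\le2$ except with probability $e^{-\Omega(D_t)}$. The vector $v=S_t^\top u-\Theta^\star$ is orthogonal to $\Theta^\star$. Let $x_i^\perp$ be the part of $x_i$ orthogonal to $\Theta^\star$. Then $\ip{x_i}{v}=\ip{S_tx_i^\perp}{u}$, and $S_tx_i^\perp$ is independent of $u$. Hence
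\[
\E\ip{x_i}{v}^2\le\E\|u\|^2/D_t\le1/(D_t-2).
\]
If $\nu>0$, optimality makes $\nabla\mL(\Theta^\star)$ a multiple of $\Theta^\star$. The linear term in \eqref{eq:smooth} then averages to zero, and
\[
\mL(\Theta^\star+v)\le\mL^\star+\frac2N\sum_i|\ip{x_i}{v}|^{1+\nu}.
\]
If $\nu=0$, the same inequality follows from Lipschitz continuity. The last term has expectation at most $2(D_t-2)^{-(1+\nu)/2}\le4\eps_t/\ell^2$. Markov's inequality, a union bound over $t\le\ell$, and (a) prove (b).
\end{proof}

From now on, fix matrices for which Lemma~\ref{le:proj} holds.

\begin{lemma}[Gradient estimate]\label{le:grad}
Let $t\ge2$. The codes and labels for stage $t$ take $\tO(j_t^2)$ bits. For every fixed $w\in W_{t-1}$,
\[
\E\Bigl\|\sum_k\hat g_t^k(w)-\nabla F(w)\Bigr\|^2\le C\ell^{-5}\eps_t^2 .
\]
\end{lemma}

\begin{proof}
The expectations in \eqref{eq:ml} telescope, and $e_{i,J}$ is the exact derivative. So the estimate is unbiased. By \eqref{eq:code}, $\E(\hat z_{i,l}-\hat z_{i,J})^2\le CG^22^{-l}$. By A2 and Jensen's inequality, $\E(e_{i,l}-e_{i,J})^2\le CG^22^{-l\nu}$, and this also holds for $l=0$. Therefore
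\[
\E(e_{i,l}-e_{i,l-1})^2\le CG^22^{-l\nu}\qquad(1\le l\le J).
\]
The entries of the lists are independent, so the variance is at most
\[
\sum_{l}CG^42^{-l\nu}/N_{t,l}\le CG^4J\ell^{-8}\eps_t^2.
\]
Since $G^4\le C\ell^2$ and $J\le C\ell$, the error bound follows.

An entry of $\mathcal S_{t,l}$ costs $\tO(2^l)$ bits, including when $l=J$. The total is $\tO(2^J+2^{J(1-\nu)}\eps_t^{-2})=\tO(j_{t-1}^{1-\nu}j_t^{1+\nu})$, which is $\tO(j_t^2)$.
\end{proof}

The point $u_t$ need not minimize $F$ over $W_t$, so the usual analysis of SVRG does not apply. We handle this by moving the comparator toward the starting point.

\begin{lemma}[Local updates]\label{le:local}
Suppose that $W_t$ contains a point $u$ with $F(u)\le c$. If $t\ge2$, suppose also that
\[
F(w^{t-1})\le c+5\eps_{t-1},\qquad\|\hat g_t-\nabla F(w^{t-1})\|\le\eps_t/4.
\]
Then $F(w^t)\le c+3\eps_t$ with probability at least $1-\eps$ over $\mathcal I_t$.
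\end{lemma}

\begin{proof}
Write $\delta=\eps_t$, $\Delta=\eps_{t-1}$, $\eta=\eta_t$ and $Q=Q_t$, so that $\delta\le\Delta\le1$. Define
\[
\mathcal D(a,b)=F(a)-F(b)-\ip{\nabla F(b)}{a-b}\ge0.
\]
Let $V$ be the first point on the segment from $w^{t-1}$ to $u$ with $F(V)\le c$. Let $\E_s$ denote expectation over $i_s$, and put $\xi_s=v_s-\E_sv_s$ and $\mathcal D_s=\mathcal D(V,w_s)$. Note that $\|\xi_s\|\le4G$.

\emph{Variance.} We claim that
\begin{equation}\label{eq:var}
\E_s\|\xi_s\|^2\le CG^2(\Delta^\beta+\Delta^{\beta-1}\mathcal D_s).
\end{equation}
If $t=1$ or $\nu=0$, then $\Delta^\beta=1$ and the claim is immediate. Assume that $t\ge2$ and $\nu>0$.

Fix $y$ and scalars $a,b$, and put $\tau=|f'(a,y)-f'(b,y)|$. On the part of the interval between $a$ and $b$ within distance $(\tau/4)^{1/\nu}$ of $a$, the derivative differs from $f'(b,y)$ by at least $\tau/2$. Since $f'$ is monotone, integration gives
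\[
f(a,y)-f(b,y)-f'(b,y)(a-b)\ge(\tau/4)^{1+1/\nu}.
\]
Raise this to the power $\beta$, average over the records, and apply Jensen's inequality. For all vectors $a,b$ we obtain
\begin{equation}\label{eq:coco}
\frac1N\sum_i\|\nabla F_i(a)-\nabla F_i(b)\|^2\le16G^2\mathcal D(a,b)^\beta .
\end{equation}
If $V\ne w^{t-1}$, then $F(V)=c$ and $F>c$ on the segment before $V$. This forces $\ip{\nabla F(V)}{w^{t-1}-V}\ge0$. Thus $\mathcal D(w^{t-1},V)\le5\Delta$, whether or not $V=w^{t-1}$. Applying \eqref{eq:coco} to $(V,w_s)$ and $(w^{t-1},V)$ gives
\[
\E_s\|\xi_s\|^2\le32G^2\bigl(\mathcal D_s^\beta+(5\Delta)^\beta\bigr).
\]
Since $\mathcal D_s^\beta\le\Delta^\beta+\Delta^{\beta-1}\mathcal D_s$, this proves \eqref{eq:var}.

\emph{One step.} Put $d_s=w_{s+1}-w_s$. By \eqref{eq:smooth},
\[
F(w_{s+1})-F(V)\le\ip{\nabla F(w_s)}{w_{s+1}-V}-\mathcal D_s+2(G\|d_s\|)^{1+\nu}.
\]
The vector $\nabla F(w_s)$ is within $\delta/4$ of $v_s-\xi_s$, and $W_t$ has diameter $4$. Substituting $v_s-\xi_s$ therefore costs at most $\delta$. We also have
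\begin{align*}
\ip{v_s}{w_{s+1}-V}&\le\frac{\|w_s-V\|^2-\|w_{s+1}-V\|^2-\|d_s\|^2}{2\eta},\\
-\ip{\xi_s}{d_s}&\le\eta\|\xi_s\|^2+\frac{\|d_s\|^2}{4\eta},\\
2(G\|d_s\|)^{1+\nu}&\le\delta+4\delta^{\beta-1}G^2\|d_s\|^2\le\delta+\frac{\|d_s\|^2}{4\eta}.
\end{align*}
The first line is the projection inequality. The third uses $z^{1+\nu}\le a+a^{\beta-1}z^2$ with $a=\delta/2$, and $\eta\le\ell^{-3}\delta^{1-\beta}$. Put $M_s=\ip{\xi_s}{V-w_s}+\eta\|\xi_s\|^2$. Summing over $s$ and using convexity gives
\begin{equation}\label{eq:sum}
F(w^t)-c\le2\delta+\frac8{\eta Q}+\frac1Q\sum_{s<Q}(M_s-\mathcal D_s).
\end{equation}

\emph{Concentration.} We have $|M_s|\le5\|\xi_s\|$ and $\eta|M_s|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with \eqref{eq:var}, gives
\[
\ln\E_se^{\eta M_s}\le26\eta^2\,\E_s\|\xi_s\|^2\le\eta\,CG^2\ell^{-3}\Bigl(\delta+\frac\delta\Delta\mathcal D_s\Bigr)\le\eta\Bigl(\frac\delta2+\mathcal D_s\Bigr).
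\]
Hence $\E\exp\bigl(\eta\sum_s(M_s-\mathcal D_s-\delta/2)\bigr)\le1$. With probability at least $1-\eps$, the last term of \eqref{eq:sum} is then at most $\delta/2+\ell/(\eta Q)$. Since $\eta Q\ge\ell^2/\delta$, the right side of \eqref{eq:sum} is at most $3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
We show by induction that $F(w^t)\le\mL^\star+5\eps_t$. The point $w^{t-1}$ is independent of the lists and codes of stage $t$, although these were sent in round~1. By Lemma~\ref{le:grad}, the gradient hypothesis of Lemma~\ref{le:local} fails with probability $O(\ell^{-5})$; the rounding error is $o(\eps)$. Lemma~\ref{le:local} with $c=\mL^\star+2\eps_t$ gives both the base case and the induction step. The total failure probability is $o(1)$, and Lemma~\ref{le:proj}(a) gives $\mL(\Theta(w^r))\le\mL^\star+6\eps$.

Since $\eps_{t-1}^\beta=j_{t-1}^{-\nu}$, we have $Q_t=\tO(j_t^{1+\nu}/j_{t-1}^\nu)$. Each record of $\mathcal I_t$ costs $\tO(j_t)$ bits. The codes cost $\tO(j_t^2)$ bits, and the gradient messages cost $\tO(j_t)$ bits. By \eqref{eq:budget}, the total is $\tO(B)$.
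\end{proof}

\section{Proof of Theorem \ref{th:low}}

We prove the following statement for a suitable constant $C_1$:
\begin{equation}\label{eq:goal}
\text{if $r\le\sqrt\ell$, then accuracy $\eps\ell^{-C_1r^2}$ in $r$ rounds costs more than $B\ell^{-8r}$ bits.}
\end{equation}
This implies the theorem. Indeed, given a target $\eps'$, with $\ell'=\ln(1/\eps')$ and $r\le(\ell')^{1/3}$, apply \eqref{eq:goal} to $\eps=\eps'(\ell')^{C_1r^2}$. Then $\ell'/2\le\ell\le\ell'$ and $\eps\ell^{-C_1r^2}\ge\eps'$. Since $p\le4$, we also have $B\ge(\eps')^{-p}(\ell')^{-4C_1r^2}$.

The two parties with private inputs are called Alice and Bob. They can simulate all the others. For $h\in\R^n$, write $|h|=\|h\|/\sqrt n$. Write $[u]_R$ for the truncation of $u$ to $[-R,R]$. All asymptotic notation is uniform in $r\le\sqrt\ell$.

\subsection{A chain of random networks}

With $j_t$ from \eqref{eq:sched}, put
\[
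n_t=\lceil\ell^2j_t\rceil\ \ (0\le t\le r),\qquad n_{r+1}=n_r,\qquad m_t=2\bigl\lceil n_t(n_t/n_{t-1})^\nu\bigr\rceil\ \ (1\le t\le r+1).
\]
Then $\ell^2\le n_{t-1}\le n_t\le m_t\le\eps^{-3}$. By \eqref{eq:budget},
\begin{equation}\label{eq:size}
n_tm_t\ge B\qquad(1\le t\le r).
\end{equation}

For each $t\ge1$, fix public vectors $\omega_{t,1},\dots,\omega_{t,m_t}\in\R^{n_{t-1}}$. We require them to form a set closed under negation, with
\begin{equation}\label{eq:freq}
\|\omega_{t,s}\|=\ell,\qquad\|\omega_{t,s}-\omega_{t,s'}\|\ge\ell\ \ (s\ne s'),\qquad\frac1{m_t}\sum_s\ip{\omega_{t,s}}{h}^2\le C\ell^2|h|^2\ \ \text{for all }h.
\end{equation}
To obtain them, take $m_t/2$ independent uniform sign vectors and their negatives, and scale them to length $\ell$. By Hoeffding's inequality, separation fails with probability at most $2m_t^2e^{-n_{t-1}/8}=o(1)$. The last condition follows from the usual $O(\sqrt{m_t})$ bound on the norm of a random sign matrix~\cite[Theorem~4.4.5]{ver}.

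Define
\[
\sigma(u)=\cos[u]_{\ell^2}+\sin[u]_{\ell^2},\qquad \psi_t(h)=m_t^{-1/2}\bigl(\sigma(\ip{\omega_{t,s}}{h})\bigr)_{s\le m_t}.
\]
For all $h,h'$, and for a standard Gaussian vector $g$,
\begin{equation}\label{eq:psi}
\|\psi_t(h)\|=1,\qquad\|\psi_t(h)-\psi_t(h')\|\le C\ell|h-h'|,\qquad\E\,\psi_t(g)\psi_t(g)^\top\preceq\frac2{m_t}I.
\end{equation}
The first claim follows from $\sigma(u)^2+\sigma(-u)^2=2$, and the second from \eqref{eq:freq}. For the third, use the identity
\[
(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b).
\]
Each argument is truncated with probability at most $2e^{-\ell^2/2}$. So the $(s,s')$ entry of the matrix is
\[
m_t^{-1}\bigl(e^{-\|\omega_{t,s}-\omega_{t,s'}\|^2/2}+O(e^{-\ell^2/2})\bigr),
\]
and every absolute row sum is at most $2/m_t$.

Let $g_0\in\R^{n_0}$ and $A_t\in\R^{n_t\times m_t}$, for $1\le t\le r+1$, have independent standard Gaussian entries. Write $A_0=g_0$, and let $A_{t,s}$ be column $s$ of $A_t$. \emph{Alice holds $A_t$ for odd $t$, and Bob holds $A_t$ for even $t$.} Define
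\[
\Psi_t(h)=A_t\psi_t(h),\qquad g_t=\Psi_t(g_{t-1}).
\]
Since $\|\psi_t\|=1$, each $g_t$ is a standard Gaussian vector.

\begin{lemma}[Regularity]\label{le:good}
There is an event $\mathcal E$ of probability at least $1-\eps$ on which, for all applicable $t$ and $s$,
\[
|g_t|\le2,\qquad\|A_t\|_{\rm op}\le3\sqrt{m_t},\qquad\|A_{t,s}\|\le2\sqrt{n_t},
\]
and
\begin{equation}\label{eq:lip}
|\Psi_t(h)-g_t|\le\ell^3|h-g_{t-1}|+\eps\qquad\text{whenever }|h-g_{t-1}|\le1.
\end{equation}
\end{lemma}

\begin{proof}
There are $O(r\eps^{-3})$ norm bounds. By Gaussian concentration, each fails with probability at most $e^{-\ell^2/2}$.

For \eqref{eq:lip}, condition on $g_{t-1}$, which is independent of $A_t$. The ball $|h-g_{t-1}|\le1$ has an $\eps^3$-net with at most $e^{4\ell n_t}$ points. For a fixed $v$, we have $|A_tv|\le2\ell\|v\|$ except with probability $e^{-\ell^2n_t/2}$. A union bound and \eqref{eq:psi} give $|\Psi_t(h)-g_t|\le C\ell^2|h-g_{t-1}|$ at all net points, except with probability $e^{-\ell^2}$. Moving to the nearest net point changes $\Psi_t$ by at most $C\ell\sqrt{m_t}\,\eps^3=o(\eps)$.
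\end{proof}

\subsection{Round elimination}

We use Talagrand's inequality~\cite{tal} in the following form. Any probability law $\lambda$ on $\R^n$ can be coupled with the standard Gaussian law so that the expected squared Euclidean distance is at most $2\,\mathrm{KL}(\lambda\,\|\,N(0,I))$, with the divergence measured in nats.

\begin{lemma}[The chain is hard to evaluate]\label{le:chain}
Consider a deterministic $r$-round protocol of cost at most $B\ell^{-8r}$, after which the holder of $A_{r+1}$ outputs $\hat h$. Then $\Pr(|\hat h-g_{r+1}|\le1/4)=o(1)$.
\end{lemma}

\begin{proof}
Let $\Pi_t$ be the transcript of the first $t$ rounds. Put $Z_t=(\Pi_t,A_0,\dots,A_{t-1})$, so that $Z_0$ is empty. The two inputs are independent, and the inputs producing a given transcript form a product set. The inputs are therefore conditionally independent given $Z_t$.

Let $\operatorname{d}(h,h')=\min\{1,|h-h'|\}$. For $t=0,\dots,r$, we construct a standard Gaussian vector $\tilde g_t$ that is independent of $Z_t$ and satisfies $\E\operatorname{d}(g_t,\tilde g_t)\le\delta_t$, where
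\[
\delta_0=0,\qquad\delta_{t+1}=\ell^3\delta_t+4\ell^{-4r}.
\]
For $t=0$, take $\tilde g_0=g_0$.

Suppose that $\tilde g_t$ has been constructed. Let $X$ be the whole input of the holder of $A_t$. Let $Y$ be the other input, which contains $A=A_{t+1}$. Resample $\tilde g_t$ from its conditional law given $(Z_t,g_t)$, using fresh randomness. This preserves its stated properties. Since $g_t$ is a function of $(Z_t,X)$, the vector $\tilde g_t$ is now independent of $(Z_t,Y)$.

Let $t<r$, let $M$ be the message sent in round $t+1$ by the holder of $Y$, and put $U=(Z_t,M)$. The matrix $A$ is independent of $A_0,\dots,A_{t-1}$, so
\[
\E\,\mathrm{KL}\bigl(\operatorname{Law}(A\mid U)\,\|\,\operatorname{Law}(A)\bigr)=I(A;U)\le H(\Pi_{t+1})\le B\ell^{-8r}.
\]
Apply Talagrand's inequality conditionally on $U$. From $(U,A)$ and fresh randomness, we obtain a standard Gaussian matrix $\tilde A$ that is independent of $U$ and satisfies
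\[
\E\|A-\tilde A\|_F^2\le2B\ell^{-8r}.
\]
Given $Z_t$, the pair $(X,\tilde g_t)$ is independent of the triple $(Y,M,\tilde A)$. This has two consequences:
\begin{itemize}
\item[(i)] $\tilde g_t$ is independent of $(A,\tilde A)$;
\item[(ii)] $\tilde A$ is independent of $(U,X,\tilde g_t)$.
\end{itemize}
Define $\tilde g_{t+1}=\tilde A\psi_{t+1}(\tilde g_t)$. The variable $Z_{t+1}$ is a function of $(U,X)$. By (ii) and $\|\psi_{t+1}\|=1$, the vector $\tilde g_{t+1}$ is standard Gaussian and independent of $Z_{t+1}$. By (i), \eqref{eq:psi} and \eqref{eq:size},
\[
\E\bigl|(A-\tilde A)\psi_{t+1}(\tilde g_t)\bigr|^2\le\frac{2\,\E\|A-\tilde A\|_F^2}{n_{t+1}m_{t+1}}\le4\ell^{-8r}.
\]
Lemma~\ref{le:good} gives
\begin{equation}\label{eq:prop}
\E\operatorname{d}\bigl(g_{t+1},\Psi_{t+1}(\tilde g_t)\bigr)\le\ell^3\delta_t+2\eps.
\end{equation}
Since $\eps\le\ell^{-4r}$, the triangle inequality completes the induction.

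The recursion gives $\ell^3\delta_r\le8\ell^{-r}=o(1)$, and \eqref{eq:prop} also holds for $t=r$. It therefore suffices to show that
\[
\pi:=\Pr\bigl(|\hat h-\Psi_{r+1}(\tilde g_r)|\le1/2\bigr)=o(1).
\]
After the resampling step, $\tilde g_r$ is independent of $(\hat h,A_{r+1})$. Let $\tilde g'$ be a fresh standard Gaussian vector, and put $v=\psi_{r+1}(\tilde g_r)-\psi_{r+1}(\tilde g')$. Conditioning on $(\hat h,A_{r+1})$ and applying Jensen's inequality gives $\pi^2\le\Pr(|A_{r+1}v|\le1)$. By \eqref{eq:psi},
\[
\E\ip{\psi_{r+1}(\tilde g_r)}{\psi_{r+1}(\tilde g')}^2\le2/m_{r+1},
\]
so $\|v\|\to\sqrt2$ in probability. As $A_{r+1}$ is independent of $v$, also $|A_{r+1}v|\to\sqrt2$ in probability. Thus $\pi=o(1)$.
\end{proof}

\subsection{A convex function whose minimizer follows the chain}

Put $\kappa=\ell^{-4(r+2)}$, and note that $\eps\le\kappa\le\ell^{-12}$. Define
\[
\phi_0(u)=\int_0^u[v]_{1/\kappa}\,dv,\qquad\phi_\pm(u)=\ell^3\phi_0(u)\mp\frac12\int_0^u\sigma(v)\,dv.
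\]
For Huber regression only, we use $\phi_0(u)=u^2/2$ instead. This subsection applies to both choices. Since $|\sigma'|\le\sqrt2$ and $\sigma'$ vanishes outside $[-\ell^2,\ell^2]$, the functions $\phi_\pm$ are convex. Their derivatives are $2\ell^3$-Lipschitz and satisfy
\[
|\phi_\pm'(u)|\le\ell^3|u|+1,\qquad\phi_+'-\phi_-'=-\sigma.
\]

Choose the scales
\[
\gamma_t=\kappa^2\sqrt{n_{t-1}/n_t},\qquad\mu_0=\kappa^3n_0^{-(1+\nu)/2},\qquad\mu_t=\kappa^2\gamma_t\sqrt{n_t/m_t}\;\mu_{t-1}.
\]
The ratio $\mu_t/\mu_{t-1}$ lies between $1/2$ and $1$ times $\kappa^4(n_{t-1}/n_t)^{(1+\nu)/2}$. Together with the definition of $m_t$, this gives
\begin{equation}\label{eq:mu}
\gamma_t\sqrt{m_t/n_t}\le2\kappa^2,\qquad\mu_t\le\kappa^3n_t^{-(1+\nu)/2},\qquad\mu:=\min_t\mu_t\ge\eps\ell^{-Cr^2}.
\end{equation}

Let $h=(h_0,\dots,h_{r+1})$ with $h_t\in\R^{n_t}$, and let $\xi$ be a uniform sign vector in $\R^{n_t}$. Put
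\[
a_{t,s}=\ip{\omega_{t,s}}{h_{t-1}},\qquad b_{t,s}=\gamma_t\ip{A_{t,s}}{h_t}/\sqrt{n_t},
\]
and define
\begin{align*}
H_t(h_t)&=\E_\xi\,\phi_0\bigl(\ip{\xi}{h_t}/\sqrt{n_t}\bigr),\\
\Phi_t(h_{t-1},h_t)&=\frac1{m_t}\sum_{s=1}^{m_t}\bigl[\phi_+(a_{t,s}+b_{t,s})+\phi_-(a_{t,s}-b_{t,s})\bigr],\\
P(h)&=\sum_{t=0}^{r+1}\mu_tH_t(h_t)-\mu_0\frac{\ip{g_0}{h_0}}{n_0}+\kappa^2\sum_{t=1}^{r+1}\mu_{t-1}\Phi_t(h_{t-1},h_t).
\end{align*}
The function $P$ is convex. Let $\mathcal R=\{h:|h_t-g_t|\le1\text{ for all }t\}$.

\begin{lemma}[Location of the minimizer]\label{le:min}
On $\mathcal E$, the function $P$ has a minimizer $h^\star$ with $\max_t|h_t^\star-g_t|=o(1)$, and
\[
P(h)\ge P(h^\star)+\frac\mu4\sum_t|h_t-h_t^\star|^2\qquad\text{for all }h\in\mathcal R.
\]
\end{lemma}

\begin{proof}
Let $\nabla_t=n_t\,\partial/\partial h_t$ be the gradient for the norm $|\cdot|$, and measure all error terms in that norm. On $\mathcal R$ we have $|h_t|\le3$. We estimate the three contributions to $\nabla_tP$.

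First, put $Z_v=\ip\xi v/\sqrt{n_t}$, so that $\E Z_v^2=|v|^2$ and $\E Z_v^4\le3|v|^4$. The function $H_t$ is continuously differentiable and piecewise quadratic. Its second derivative in direction $v$ is at most $|v|^2$. By the Cauchy--Schwarz and Chebyshev inequalities, it is at least
\[
\E\bigl[Z_v^2\,\mathbf 1\{|Z_{h_t}|<1/\kappa\}\bigr]\ge(1-\sqrt3\,\kappa|h_t|)\,|v|^2 .
\]
Since $\nabla_tH_t(0)=0$, we have $\nabla_tH_t=h_t+O(\kappa)$ on $|h_t|\le3$. Moreover, $H_t$ is $\frac12$-strongly convex there.

Second, write $\phi_+'(a_{t,s}+b_{t,s})-\phi_-'(a_{t,s}-b_{t,s})=-\sigma(a_{t,s})+e_s$, where $|e_s|\le4\ell^3|b_{t,s}|$. Then
\[
\nabla_t\Phi_t=\gamma_t\sqrt{n_t/m_t}\,\bigl(-\Psi_t(h_{t-1})+m_t^{-1/2}A_te\bigr).
\]
Use the bound $\|A_t\|_{\rm op}\le3\sqrt{m_t}$ twice, and then \eqref{eq:mu}. This gives
\[
|m_t^{-1/2}A_te|\le3\|e\|/\sqrt{n_t}\le36\ell^3\gamma_t\sqrt{m_t/n_t}\,|h_t|=O(\kappa).
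\]

Third, let $t\le r$. The root mean squares over $s$ of $a_{t+1,s}$ and $b_{t+1,s}$ are $O(\ell)$ and $O(1)$. The root mean square of $\phi_\pm'(a_{t+1,s}\pm b_{t+1,s})$ is therefore $O(\ell^4)$. By \eqref{eq:freq} and Cauchy--Schwarz, $|\nabla_t\Phi_{t+1}|=O(\ell^5)$. Hence $\kappa^2|\nabla_t\Phi_{t+1}|=O(\kappa)$.

Combining the three estimates gives, throughout $\mathcal R$,
\[
\mu_t^{-1}\nabla_tP(h)=h_t-\Psi_t(h_{t-1})+O(\kappa),
\]
where $\Psi_t(h_{t-1})$ is read as $g_0$ for $t=0$.

Let $h^\star$ minimize $P$ over $\mathcal R$, and put $\Delta_t=|h_t^\star-g_t|$. Moving block $t$ toward $g_t$ is feasible, so $\ip{\nabla_tP(h^\star)}{h_t^\star-g_t}\le0$. With \eqref{eq:lip}, this yields
\[
\Delta_0\le C\kappa,\qquad \Delta_t\le|\Psi_t(h_{t-1}^\star)-g_t|+C\kappa\le\ell^3\Delta_{t-1}+\eps+C\kappa.
\]
Hence $\Delta_t\le C\kappa\ell^{3(r+1)}=o(1)$ for all $t$. So $h^\star$ is an interior point of $\mathcal R$, and it is a global minimizer by convexity. The growth bound follows from the strong convexity of the functions $H_t$.
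\end{proof}

\subsection{Realizing the function as a learning problem}

Let $\Theta$ consist of the blocks $h_t/(\ell\sqrt{n_t})$ for $0\le t\le r+1$. Block $t$ belongs to the holder of $A_t$. Then $\|\Theta\|^2=\ell^{-2}\sum_t|h_t|^2$, which is $o(1)$ on $\mathcal R$ when $\mathcal E$ holds.

\begin{lemma}[Data distribution]\label{le:data}
For each loss in Theorem~\ref{th:low}, Alice and Bob can sample records without communication, using public randomness and their own inputs. The labels are public. On $\mathcal E$, the records satisfy A1, and their population risk $\bar\mL$ satisfies
\begin{equation}\label{eq:growth}
\bar\mL(\Theta)\ge\bar\mL(\Theta^\circ)+\mu/256\qquad\text{whenever }\|\Theta-\Theta^\circ\|=1/(8\ell).
\end{equation}
Here $\Theta^\circ$ is the model corresponding to $h^\star$. For the hinge loss, the model has one extra coordinate, which equals $1/2$ in $\Theta^\circ$.
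\end{lemma}

\begin{proof}
\emph{General $\nu$.} The function $P$ is a finite sum of terms $\alpha\,\phi(\ip c\Theta)$. Each weight $\alpha>0$ is public, and $\phi$ is $\phi_0$, $\phi_+$, $\phi_-$ or the identity. In each term, block $t$ of $c$ depends only on $A_t$ and on public data. Each party therefore knows its own part of $c$.

Say that a term has \emph{type $t$} if it comes from $H_t$ or $\Phi_{t+1}$, and give the linear term type $0$. The terms of type $t$ have total weight at most $3\mu_t$. On $\mathcal E$ they satisfy $\|c\|\le C\ell^2\sqrt{n_t}$, because $\|\omega_{t+1,s}\|=\ell$ and $\gamma_{t+1}\|A_{t+1,s}\|\le2\sqrt{n_t}$.

Put $\zeta_t=\ell^{-3}n_t^{-1/2}$. Turn each term of type $t$ into a record with features $x=\zeta_tc$, label $(t,\phi)$, and probability $\alpha\kappa^{-2}\zeta_t^{-1-\nu}$. The loss for this label is
\[
\varphi(z)=\kappa^2\zeta_t^{1+\nu}\phi(z/\zeta_t).
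\]
Then $\|x\|=o(1)$. By \eqref{eq:mu}, the probabilities sum to at most $3(r+2)\kappa\ell^6=o(1)$. Put the remaining probability on a record with zero features.

The function $\kappa^2\phi'$ is $1$-Lipschitz and bounded by $1$. Therefore $|\varphi'|\le1$ and
\[
|\varphi'(a)-\varphi'(b)|\le\zeta_t^\nu\min\{2,|a-b|/\zeta_t\}\le2|a-b|^\nu.
\]
There are at most $4(r+2)$ labels, so A2 holds. The population risk equals $P$. The sphere in \eqref{eq:growth} corresponds to $\sum_t|h_t-h_t^\star|^2=1/64$ and lies in $\mathcal R$. Lemma~\ref{le:min} gives \eqref{eq:growth}.

For the two named losses, we write each $\varphi$ near zero as a constant plus a nonnegative mixture of the named loss, with total mass $O(1)$. We replace each record by the corresponding public mixture of records, and adjust the probability of the zero record. Only values near zero matter, because $|\ip x\Theta|=o(1)$ on $\mathcal R$.

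\emph{Huber regression.} Here $\nu=1$ and $\phi_0(u)=u^2/2$. The function $\varphi''$ equals $0$, or $\kappa^2$, or $\kappa^2(\ell^3\mp\frac12\sigma'(z/\zeta_t))$. Since $\sigma'$ has total variation $O(\ell^2)$, the infimum of $\varphi''$ is at least its total variation. By the Jordan decomposition, $\varphi''$ is almost everywhere on $[-\frac12,\frac12]$ a nonnegative mixture of the functions
\[
1,\qquad \mathbf 1\{z\ge s\},\qquad\mathbf 1\{z\le s\}\qquad(|s|\le\tfrac12).
\]
On this interval, these are the second derivatives of $\Hub(z)$, $\Hub(z-s-1)$ and $\Hub(z-s+1)$. The functions $\Hub(z\pm2)$ have slopes $\pm1$ there and supply the remaining linear term. The total mass is $O(\kappa^2\ell^3)$. The population risk thus equals $P$ plus a constant on $\mathcal R$, which gives \eqref{eq:growth}.

\emph{Hinge loss.} Here $\nu=0$, and $\varphi$ is convex and $1$-Lipschitz. On $[-\frac1{16},\frac1{16}]$ it is a constant plus a nonnegative mixture, of mass at most $3$, of functions $(s-yz)_+$ with $|s|\le\frac1{16}$ and $y=\pm1$.

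Give Alice an extra model coordinate $\vartheta$. Give the record for $(s,y)$ the label $y$ and the extra feature $y(\frac12-2s)$. At $\vartheta=\frac12$, its hinge loss is exactly $(s-yz)_+$, and its feature vector has norm at most $5/8+o(1)$.

Add two records whose only nonzero feature is the extra one, with value $\frac12$. The first has label $+1$ and probability $\frac12$. The second has label $-1$ and probability $\frac14$. For $\vartheta\ge-\frac12$, they contribute a constant plus $|\vartheta-\frac12|/8$. All other records with nonzero features have total probability $o(1)$. Hence the risk at $\vartheta$ exceeds the risk at $\frac12$ by at least $|\vartheta-\frac12|/10$. At $\vartheta=\frac12$, the risk is $P$ plus a constant on $\mathcal R$. Since $\mu\ell^2=o(1)$, the risk on the sphere exceeds $\bar\mL(\Theta^\circ)$ by at least $\frac14\mu\ell^2\|\Theta-\Theta^\circ\|^2=\mu/256$.
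\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
By \eqref{eq:mu}, we can choose $C_1$ so that $\eps\ell^{-C_1r^2}\le\mu/1000$. Suppose that an $r$-round protocol of this accuracy costs at most $B\ell^{-8r}$ bits. Alice and Bob draw $N=\lceil C\mu^{-2}\rceil$ independent records by Lemma~\ref{le:data} and run the protocol. On inputs violating A1, they stop if the budget would be exceeded.

Fix inputs in $\mathcal E$. Symmetrization and the contraction inequality~\cite[Theorem~4.12]{lt} give the standard bound
\[
\E\sup_{\|\Theta\|\le1}\bigl|(\mL-\bar\mL)(\Theta)-(\mL-\bar\mL)(0)\bigr|\le4/\sqrt N .
\]
For $C$ large, the supremum is at most $\mu/2000$ with probability at least $0.99$. The sphere in \eqref{eq:growth} and its center lie in the unit ball. Thus $\mL\ge\mL(\Theta^\circ)+\mu/500$ on the sphere, and by convexity everywhere outside it.

Since $\mL^\star\le\mL(\Theta^\circ)$, every successful output lies inside the sphere. Its last block belongs to the holder of $A_{r+1}$. Rescaling that block gives a vector $\hat h$ with
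\[
|\hat h-g_{r+1}|\le1/8+o(1)\le1/4.
\]
This happens with probability at least $2/3-0.01-\eps>1/2$. By averaging, we can fix all randomness other than the inputs while keeping this success probability. The resulting deterministic protocol contradicts Lemma~\ref{le:chain}.
\end{proof}

\section{Proof of Theorem \ref{th:all}}

We use the following result of Hadar et al.~\cite[equation~(10)]{hlps}. Suppose that $(X_i,Y_i)$ are independent pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript of any interactive protocol between the holders of $X$ and $Y$, and let $\mathbb P^\rho$ be the joint law. Then
\begin{equation}\label{eq:hlps}
\mathrm{KL}\bigl(\mathbb P^\rho_{X,\Pi}\,\big\|\,\mathbb P^0_{X,\Pi}\bigr)\le\rho^2\,I(\Pi;X,Y).
\end{equation}

Put $d=\lfloor1/(320\eps)\rfloor$ and $\rho=d^{-1/2}$, and draw $\tau$ uniformly from $\{\pm1\}^d$. Divide the records into $d$ equal groups. In group $a$, draw independent pairs of uniform signs $(X_i,Y_i)$ with correlation $\rho\tau_a$. Party $1$ gets the features $X_ie_a\in\R^d$, where $e_a$ is the $a$th basis vector. Party $K$ gets the labels $Y_i/2$. All other features are zero.

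Take $N$ so large that, with probability at least $0.99$, every empirical correlation $\hat\rho_a$ satisfies $\tau_a\hat\rho_a\in[\rho/2,2\rho]$. Let $u$ be coordinate $a$ of $\theta_1$. For $|u|\le1/2$, the average loss of group $a$ is $\frac12(u-\hat\rho_a/2)^2$ plus a constant. The minimizer of $\mL$ therefore has norm at most $1$. By convexity, each coordinate with $\tau_au\le0$ adds at least $\rho^2/(32d)=1/(32d^2)$ to the excess risk. An $\eps$-accurate output thus has at most $d/10$ wrong signs.

Consider a protocol of accuracy $\eps$ and cost $b$. Fix its randomness so that party $1$ recovers $\tau$ within Hamming distance $d/10$ with probability at least $0.6$. Fano's inequality gives $I(\tau;X,\Pi)=\Omega(d)$.

For fixed $\tau$, multiplying $Y_i$ by $\tau_a$ in group $a$ is a local operation, and it preserves the law with correlation zero. So \eqref{eq:hlps} applies conditionally on each $\tau$, with the same reference law $\mathbb P^0_{X,\Pi}$. Hence
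\[
I(\tau;X,\Pi)\le\max_\tau\mathrm{KL}\bigl(\mathbb P_{X,\Pi\mid\tau}\,\big\|\,\mathbb P^0_{X,\Pi}\bigr)\le\rho^2b=b/d.
\]
It follows that $b=\Omega(d^2)=\Omega(\eps^{-2})$. \qed

\end{document}
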